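\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\PP}{\textup{(P)}}
\newcommand{\PS}{\textup{(P$^*$)}}

\begin{document}
\title{The Proximal-Projection Method without Uniform Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bregman distance, $D_f$-coercive operator, Legendre function, Opial's Lemma, proximal point method, proximal-projection method, uniform G\^ateaux differentiability}

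\begin{abstract}
Butnariu and Kassay proved that the weak accumulation points of their proximal-projection method are constrained zeros of the given operator. Their theorem needs a Legendre function $f$ which is uniformly convex on bounded sets, so it applies only in superreflexive spaces. We prove it for a wider class of operators under a weaker condition, which can be met in every separable reflexive space. If $f$ and $f^*$ are bounded on bounded sets, the condition says that both are uniformly G\^ateaux differentiable on bounded sets. It is then necessary and sufficient for the underlying Opial Lemma, and also for the conclusion to hold with bounds uniform in the data. For the Bregman proximal point method either half of the condition is enough. Without both halves it can happen, even in a Hilbert space, that no weak accumulation point is a zero.
\end{abstract}
\maketitle

\section{Introduction}

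Throughout, $X$ is a real reflexive Banach space and $f:X\to(-\infty,+\infty]$ is a Legendre function in the sense of \cite{BBC1}. Let $U$ and $U^*$ be the interiors of $\dom f$ and $\dom f^*$. By \cite[Section 5]{BBC1}, the conjugate $f^*$ is Legendre, $\dom\partial f=U$, and the G\^ateaux gradient $\nabla f$ is a bijection of $U$ onto $U^*$ with inverse $\nabla f^*$. Put
\[
W_f(\xi,y)=f(y)-\ip{\xi}{y}+f^*(\xi),\qquad D_f(y,x)=W_f(\nabla f(x),y).
\]
If $\xi\in U^*$ and the closed convex set $K$ meets $U$, then $W_f(\xi,\cdot)$ has a unique minimizer on $K$, denoted $\Proj_K^f\xi$. We study the following problem from \cite{BK}.

\begin{problem}
Let $A:X\to2^{X^*}$ and let $C\subseteq X$ be closed, with $\varnothing\ne E:=C\cap\dom A\subseteq U$. Find $x\in C$ such that $0\in Ax$.
\end{problem}

We denote the solution set by $S$ and put $A^f=\nabla f^*\circ(\nabla f-A)$. Given sets $C_k$ approximating $C$, let $E_k=C_k\cap\dom A$ and $Q=\bigcup_kC_k$. The \emph{proximal-projection method} is
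\begin{equation}\label{alg}
x^0\in E_0\cap U,\qquad x^{k+1}\in\Proj^f_{E_{k+1}}\bigl(\nabla f(x^k)-Ax^k\bigr).
\end{equation}
Whenever we speak of this method, the following is in force.

\begin{assumption}
\textup{(a)} Each $E_k$ is closed and convex, $C\subseteq C_k$, and $(\nabla f-A)(C_k)\subseteq U^*$.

\textup{(b)} If $k_n\to\infty$, $y_n\in E_{k_n}$, $y_n\wto y$, and $D_f(v_n,y_n)\to0$ for some $v_n\in A^fy_n$, then $y\in E$.
\end{assumption}

Part (a) makes \eqref{alg} well defined. Part (b) holds, for instance, if $C\subseteq\dom A$ and $C$ is the weak upper limit of $\{C_k\}$, that is, the set of weak limits of sequences $y_n\in C_{k_n}$ with $k_n\to\infty$.

The main theorem of Butnariu and Kassay \cite[Theorem 4.1]{BK} assumes part (a), that $S\neq\varnothing$, that $C$ is the weak upper limit of $\{C_k\}$, and that $A$ is $D_f$-coercive on $Q$ (see Section 3). It requires $\nabla f^*$ to be bounded on bounded subsets of $\nabla f(\dom A)$ and $f$ to be uniformly convex on bounded subsets of $U$. It also requires one of the following:
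\begin{itemize}
\item[(H1)] $\nabla f$ is uniformly continuous on bounded subsets of $U$, and the graph of $A$ is sequentially weakly-strongly closed;
\item[(H2)] $\nabla f$ is bounded on bounded subsets of $U$, $A^f$ is $D_f$-nonexpansive, and $C\subseteq\dom A$.
\end{itemize}
The conclusion is that $\{x^k\}$ is bounded and that its weak accumulation points lie in $S$. The whole sequence converges weakly if $S$ is a singleton or $\nabla f$ is sequentially weakly continuous.

Later work showed that closedness of the graph is not needed. Reich and Sabach \cite{RS} proved that asymptotic fixed points of Bregman firmly nonexpansive maps, such as $A^f$, are fixed points when $f$ is bounded and uniformly Fr\'echet differentiable on bounded sets. See \cite{MRS} for related convergence theorems and \cite{PK} for quantitative versions. Closest to our work is that of Kohsaka and Takahashi \cite{KT}, who treat $f=\|\cdot\|^2$ and need only uniform G\^ateaux differentiability of the norm for this step. All these convergence proofs use uniform convexity to pass from $D_f(u^k,x^k)\to0$ to $\|u^k-x^k\|\to0$. The general frameworks of \cite{BBC2,BC} instead isolate the identification of accumulation points as a hypothesis, to be verified in each application.

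Uniform convexity restricts the space. A continuous function which is uniformly convex on a ball exists only if $X$ is superreflexive \cite{BGHV}. In every other reflexive space, no function satisfies the hypotheses of \cite[Theorem 4.1]{BK}.

Our purpose is to determine what the method requires of $f$. We call $f$ \emph{weakly consistent} if $D_f(u_n,x_n)\to0$, under natural boundedness assumptions, forces both $u_n-x_n$ and $\nabla f(u_n)-\nabla f(x_n)$ to tend \emph{weakly} to zero. Theorem \ref{main} shows that this can replace uniform convexity together with (H1) or (H2). It contains Theorems 4.1 and 5.1 of \cite{BK}. It also covers operators with more than one value at a point, which $D_f$-coercivity excludes. Weakly consistent functions exist on every separable reflexive space (Proposition \ref{exist}).

Theorem \ref{char} is a converse. When $f$ and $f^*$ are bounded on bounded sets, weak consistency is equivalent to our version of Opial's Lemma, and to each of two stable forms of the statement that accumulation points are zeros. We do not claim that it is necessary, for each individual $f$, for the bare statement about exact sequences \eqref{alg}. Examples \ref{ex1}--\ref{ex3} do show that this statement becomes false if either half of weak consistency is omitted, and that it fails even for the proximal point method if both are omitted.

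Sections 2 and 3 treat the functions and the operators, respectively. Section 4 contains the convergence analysis, and Section 5 the converse and the counterexamples.

\section{Relative Projections and Weakly Consistent Functions}

This section collects the facts we use about Legendre functions and then introduces the condition on which our results rest.

\subsection{Relative projections and resolvents}

By \cite[Lemma 2.1]{BK}, we have $p=\Proj^f_K\xi$ if and only if $p\in K\cap U$ and
\begin{equation}\label{vi}
\ip{\xi-\nabla f(p)}{p-w}\ge0,\qquad\forall w\in K.
\end{equation}
For $\xi\in U^*$ and $p,w\in U$, direct computation gives
\begin{gather}
W_f(\xi,w)=W_f(\xi,p)+D_f(w,p)+\ip{\xi-\nabla f(p)}{p-w},\label{three}\\
\ip{\nabla f(w)-\nabla f(p)}{w-p}=D_f(w,p)+D_f(p,w).\label{two}
\end{gather}
Moreover, $D_f(w,p)>0$ if $w\ne p$. For $z\in U$, the sublevel sets of $W_f(\cdot,z)$ are bounded \cite[Fact 3.1]{BBC1}.

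We call $f$ \emph{regular} if $f$ and $f^*$ are finite and bounded on bounded sets. Both are then Lipschitz on bounded sets, and their gradients are bounded on bounded sets and norm-to-weak continuous. A strictly convex, G\^ateaux differentiable function on $X$ which is bounded on bounded sets and grows superlinearly is a regular Legendre function.

Let $f$ be regular and let $B:X\to2^{X^*}$ be maximal monotone. Then $\nabla f+B$ is maximal monotone \cite{Roc} and coercive, hence surjective, and it is strictly monotone. So the resolvent $B_f=(\nabla f+B)^{-1}\circ\nabla f$ is single valued on all of $X$ (see also \cite{BBC2}). The operator $A_B=\nabla f-\nabla f\circ B_f$ satisfies $(A_B)^f=B_f$ and
\begin{equation}\label{AB}
A_Bx=\zeta\iff\zeta\in B\bigl(\nabla f^*(\nabla f(x)-\zeta)\bigr).
\end{equation}
In particular, $A_B$ and $B$ have the same zeros. If $B$ is the normal cone operator $N_K$, then $B_f=\Proj_K^f\circ\nabla f$.

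\subsection{Weak consistency}

\begin{definition}
An ordered pair $(\{x_n\},\{u_n\})$ of sequences in $U$ is a \emph{null pair} if $\{x_n\}$, $\{\nabla f(x_n)\}$ and $\{\nabla f(u_n)\}$ are bounded and $D_f(u_n,x_n)\to0$. The function $f$ is \emph{weakly consistent} if it has both of the following properties:
\begin{itemize}
\item[\PP] $u_n-x_n\wto0$ for every null pair;
\item[\PS] $\nabla f(u_n)-\nabla f(x_n)\wto0$ for every null pair.
\end{itemize}
\end{definition}

A regular $f$ is \emph{uniformly G\^ateaux differentiable on bounded sets} if, for each $h\in X$ and $R>0$,
\[
\lim_{t\downarrow0}\ \sup_{\|x\|\le R}t^{-1}D_f(x+th,x)=0.
\]
No uniformity in $h$ is required. The next lemma is a Bregman form of \v Smulyan's duality between weak uniform rotundity and uniform G\^ateaux smoothness \cite[Chapter II]{DGZ}.

\begin{lemma}\label{smul}
Let $f$ be regular. Then \PS{} holds if and only if $f$ is uniformly G\^ateaux differentiable on bounded sets, and \PP{} holds if and only if $f^*$ is.
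\end{lemma}

\begin{proof}
Since $D_f(u,x)=D_{f^*}(\nabla f(x),\nabla f(u))$, the second statement is the first one applied to $f^*$. For a null pair and $t>0$, identity \eqref{three} gives
\[
t\ip{\nabla f(x_n)-\nabla f(u_n)}{h}\le D_f(u_n,x_n)+D_f(u_n+th,u_n).
\]
Divide by $t$, let $n\to\infty$ and then $t\downarrow0$, and do the same for $-h$. This shows that uniform differentiability implies \PS.

If uniform differentiability fails, there are $h$, $\e>0$, a bounded sequence $\{x_n\}$ and $t_n\downarrow0$ with $D_f(x_n+t_nh,x_n)\ge\e t_n$. By \eqref{two},
\begin{equation}\label{kink}
\ip{\nabla f(x_n+t_nh)-\nabla f(x_n)}{h}\ge\e.
\end{equation}
As $(\{x_n\},\{x_n+t_nh\})$ is a null pair, \PS{} fails.
\end{proof}

\begin{lemma}\label{suff}
\textup{(a)} If $f$ is uniformly convex on bounded subsets of $U$, then $\|u_n-x_n\|\to0$ for every null pair. If, in addition, $\nabla f$ is uniformly continuous on bounded subsets of $U$, then $f$ is weakly consistent.

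\textup{(b)} If $\dim X<\infty$, then $f$ is weakly consistent.

\textup{(c)} If $f$ is regular and $\nabla f$ is sequentially weakly continuous, then $f$ is weakly consistent.
\end{lemma}

\begin{proof}
The first assertion of (a) is contained in \cite[Theorem 2.10]{BR}, and the second follows from it.

For (b), it suffices to consider null pairs for which $\{x_n\}$ and $\{\nabla f(x_n)\}$ converge. The graph of $\partial f$ is closed, so $x=\lim x_n$ lies in $U$. Suppose that $\|u_n-x_n\|\ge\e$ along a subsequence, with $\e$ so small that the ball $B(x,2\e)$ lies in $U$. Let $w_n\in[x_n,u_n]$ be at distance $\e$ from $x_n$. By convexity, $D_f(w_n,x_n)\le D_f(u_n,x_n)$. An accumulation point $w$ of $\{w_n\}$ then has $w\ne x$ and $D_f(w,x)=0$, which is impossible. So $u_n\to x$, and continuity of $\nabla f$ gives \PS.

In (c), $\nabla f^*$ is sequentially weakly continuous too. Indeed, if $\xi_n\wto\xi$, then every weak accumulation point $x$ of the bounded sequence $\{\nabla f^*(\xi_n)\}$ has $\nabla f(x)=\xi$. Passing to a weakly convergent subsequence shows that \eqref{kink} cannot occur for $f$ or for $f^*$. Now apply Lemma \ref{smul}.
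\end{proof}

\begin{example}
Let $\mu$ be a finite measure and $1<p<\infty$. Let $\psi:\R\to\R$ be any differentiable, strictly convex function with $c|s|^p-c'\le\psi(s)\le c'(1+|s|^p)$, where $c,c'>0$. Then $f(x)=\int\psi(x)\,d\mu$ is a regular Legendre function on $L^p(\mu)$, with $\nabla f(x)=\psi'(x)$, and it is weakly consistent. Indeed, $D_\psi$ is bounded away from zero on each compact set
\[
\{(s,t):|s|,|t|\le M,\ |s-t|+|\psi'(s)-\psi'(t)|\ge\e\}.
\]
By Chebyshev's inequality, for a null pair both $u_n-x_n$ and $\psi'(u_n)-\psi'(x_n)$ tend to zero in measure. Being bounded in $L^p$ and in its dual, respectively, they tend to zero weakly.
\end{example}

The next construction uses quadratic forms familiar from renorming theory \cite{DGZ}.

\begin{proposition}\label{exist}
Every separable reflexive space carries a regular, weakly consistent Legendre function.
\end{proposition}

\begin{proof}
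Let $\{d_i\}$ and $\{h_i\}$ be dense in the unit balls of $X$ and $X^*$. Put
\[
q(x)=\sum_{i\ge1}2^{-i}\ip{h_i}{x}^2,\qquad r(\xi)=\sum_{i\ge1}2^{-i}\ip{\xi}{d_i}^2,
\]
and let $g=(\|\cdot\|_*^2+r)^*$ and $f=g+q$. Since $g^*$ is strictly convex, $g$ is G\^ateaux differentiable. Thus $f$ is differentiable, strictly convex, and lies between two positive multiples of $\|\cdot\|^2$. So it is a regular Legendre function.

Let $\xi=\nabla g(x)$ and $\eta=\nabla g(u)$. Then $u-\nabla r(\eta)$ is a subgradient of $\|\cdot\|_*^2$ at $\eta$, whence
\[
D_g(u,x)=g^*(\xi)-g^*(\eta)-\ip{\xi-\eta}{u}\ge r(\xi-\eta).
\]
Therefore $D_f(u,x)\ge q(u-x)+r(\nabla g(u)-\nabla g(x))$. A bounded sequence along which $q$, or $r$, tends to zero is weakly null. Since $\nabla q$ is a bounded linear operator, \PP{} and \PS{} follow.
\end{proof}

\section{$D_f$-coercivity with a Defect}

Here we enlarge the class of operators considered in \cite{BK} and derive the inequality which lets us work with weakly vanishing residuals. A \emph{step of $A$ on} $Y\subseteq X$ is a triple $(x,\zeta,u)$ with $x\in Y\cap U$, $\zeta\in Ax$, $u\in U$ and $\nabla f(u)=\nabla f(x)-\zeta$.

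\begin{definition}
Let $0\le\kappa<1$. The operator $A$ is \emph{$D_f$-coercive on $Y$ with defect $\kappa$} if any two steps $(x,\zeta,u)$ and $(y,\eta,v)$ on $Y$ satisfy
\begin{equation}\label{coer}
\ip{\zeta-\eta}{u-v}\ge-\kappa\,[D_f(u,x)+D_f(v,y)].
\end{equation}
It \emph{has a potential on} $Y$ if there is a proper, lower semicontinuous, convex function $\varphi$ such that every step on $Y$ satisfies
\begin{equation}\label{pot}
\varphi(u)+\ip{\zeta}{w-u}\le\varphi(w)+\kappa D_f(u,x),\qquad\forall w\in X.
\end{equation}
\end{definition}

When no defect is mentioned we mean $\kappa=0$, which is the notion of \cite{BK}. Such operators are single valued, and the operators $A_B$ are among them. Adding two instances of \eqref{pot} gives \eqref{coer}.

The defect term is modelled on the relative error criterion of Solodov and Svaiter \cite{SS} and on relative smoothness \cite{BBT,BC}. Condition \eqref{pot} holds for $A_{\partial\varphi}$ with $\kappa=0$, and for $A=\nabla\varphi$ when $\varphi$ and $\kappa f-\varphi$ are convex. In a Hilbert space with $f=\varphi=\frac12\|\cdot\|^2$, it reads $\|u-\zeta\|^2\le\kappa\|\zeta\|^2$. So it holds with $\kappa=\frac14$ for the set-valued operator $Ax=\{tx:\frac25\le t\le\frac23\}$.

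With a step $(y,\eta,v)$ we associate the continuous affine function
\begin{equation}\label{ell}
\ell(w)=\ip{\eta}{w-v}-\kappa D_f(v,y).
\end{equation}

\begin{lemma}\label{key}
Let $A$ be $D_f$-coercive on $Y$ with defect $\kappa$, and let $z\in Y\cap U$ be a zero of $A$. Let $(x,\zeta,u)$ and $(y,\eta,v)$ be steps on $Y$, and put $\Delta=D_f(z,x)-D_f(z,u)$. Then:

\textup{(a)} $\Delta=D_f(u,x)+\ip{\zeta}{u-z}\ge(1-\kappa)D_f(u,x)$;

\textup{(b)} $\ell(u)\le\Delta+\ip{\zeta}{z-v}$;

\textup{(c)} $\ell(y)>0$ unless $\eta=0$.
\end{lemma}

\begin{proof}
The equality in (a) is \eqref{three}. The inequality is \eqref{coer} with $(z,0,z)$ as the second step. By \eqref{coer},
\[
\ell(u)\le\ip{\zeta}{u-v}+\kappa D_f(u,x)=\Delta-(1-\kappa)D_f(u,x)+\ip{\zeta}{z-v},
\]
which gives (b). Finally, $\ell(y)=D_f(y,v)+(1-\kappa)D_f(v,y)$ by \eqref{two}.
\end{proof}

In (b), the residual $\zeta$ is paired only with the fixed vector $z-v$. Its pairing with the moving point $u$, which weak convergence cannot control, has been absorbed into the decrement $\Delta$.

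\section{Convergence of the Proximal-Projection Method}

We first prove a counterpart of Opial's Lemma \cite{Op}, then the convergence theorem and its consequences. The function $f$ is not assumed regular unless we say so.

\subsection{An Opial Lemma for weakly consistent functions}

\begin{proposition}\label{opial}
Let $f$ be weakly consistent, and let $A$, $Y$ and $z$ be as in Lemma \ref{key}. Let $(x_n,\zeta_n,u_n)$ be steps on $Y$ such that $x_n\wto y\in Y\cap\dom A^f$, $\sup_nD_f(z,x_n)<\infty$, and $D_f(z,x_n)-D_f(z,u_n)\to0$. Then $0\in Ay$.
\end{proposition}

\begin{proof}
By Lemma \ref{key}(a), $D_f(u_n,x_n)\to0$, and the gradients at $x_n$ and $u_n$ lie in one sublevel set of $W_f(\cdot,z)$. So we have a null pair, and therefore $u_n\wto y$ and $\zeta_n\wto0$. Take a step $(y,\eta,v)$. Passing to the limit in Lemma \ref{key}(b) gives $\ell(y)\le0$. Hence $\eta=0$.
\end{proof}

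\subsection{The convergence theorem}

As in \cite{BK}, $D_f$-\emph{nonexpansivity} of $A^f$ means that each $y\in\dom A^f$ admits $v\in A^fy$ with $D_f(u,v)\le D_f(x,y)$ whenever $u\in A^fx$.

\begin{remark}
The hypotheses of \cite[Theorem 4.1]{BK} imply those of the theorem below. Under (H1), Lemma \ref{suff}(a) gives \PP{} and condition (a). Assumption 1.1(b) holds because then $\|v_n-y_n\|\to0$, so $\nabla f(y_n)-\nabla f(v_n)\to0$ and $0\in Ay$. Under (H2), condition (d) holds. Similarly, \cite[Theorem 5.1]{BK} is covered by Lemma \ref{suff}(b). Condition (c) is satisfied if $A^f(E)\subseteq E$, or if some solution is interior to $E$.
\end{remark}

\begin{theorem}\label{main}
Suppose that $S\ne\varnothing$, that $A$ is $D_f$-coercive on $Q$ with defect $\kappa<1$, and that $\nabla f^*$ is bounded on bounded subsets of $\nabla f(\dom A)$. Suppose that $f$ has property \PP{} and that one of the following holds:
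\begin{itemize}
\item[(a)] $f$ has property \PS;
\item[(b)] $A$ has a potential on $Q$;
\item[(c)] for some $z\in S$, the set $A^f(E)-z$ lies in the closure of $\bigcup_{t\ge0}t(E-z)$;
\item[(d)] $f$ is uniformly convex on bounded subsets of $U$ and $A^f$ is $D_f$-nonexpansive.
\end{itemize}
Then every sequence generated by \eqref{alg} has the following properties:
\begin{itemize}
\item[(i)] it is bounded, and all its weak accumulation points belong to $S$;
\item[(ii)] it converges weakly to a solution if $S$ is a singleton or $\nabla f$ is sequentially weakly continuous;
\item[(iii)] it converges in norm to a solution if $\dim X<\infty$, in which case \PP{} and \textup{(a)} are automatic.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $z\in S$, chosen as in (c) when that condition is used. Let $(x^k,\zeta^k,u^k)$ be the step with $x^{k+1}=\Proj^f_{E_{k+1}}\nabla f(u^k)$. Put
\[
\Delta_k=D_f(z,x^k)-D_f(z,u^k),\qquad\nu^k=\nabla f(u^k)-\nabla f(x^{k+1}).
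\]
By \eqref{three},
\begin{equation}\label{fejer}
D_f(z,x^k)-D_f(z,x^{k+1})=\Delta_k+D_f(x^{k+1},u^k)+\ip{\nu^k}{x^{k+1}-z}.
\end{equation}

\emph{Claim 1: The three terms on the right of \eqref{fejer} tend to zero, and $(\{x^k\},\{u^k\})$ is a null pair.}

These terms are nonnegative, by Lemma \ref{key}(a) and \eqref{vi}. So $\{D_f(z,x^k)\}$ is nonincreasing and the terms are summable. By Lemma \ref{key}(a) again, $D_f(u^k,x^k)\to0$. The vectors $\nabla f(x^k)$ and $\nabla f(u^k)$ lie in a sublevel set of $W_f(\cdot,z)$, so their norms have a bound $M$. The hypothesis on $\nabla f^*$ shows that $\{x^k\}$ is bounded. This proves the claim, without using \PP{} or (a)--(d).

\smallskip
\emph{Claim 2: If $x^{k_n}\wto y$, then $y\in S$.}

By Assumption 1.1, $y\in E$ and there is a step $(y,\eta,v)$. By \PP, $u^k-x^k\wto0$. In particular $\{u^k\}$ is bounded, so $(\{u^k\},\{x^{k+1}\})$ is a null pair too, and $x^{k+1}-u^k\wto0$. Hence
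\begin{equation}\label{window}
u^{k_n+j}\wto y\quad\text{for every fixed }j\ge0.
\end{equation}
In case (a), the claim follows from Proposition \ref{opial}. In cases (b) and (c) we show that $\ell(y)\le0$, which suffices by Lemma \ref{key}(c).

In case (b), inequality \eqref{pot} for the step $(z,0,z)$ shows that $z$ minimizes $\varphi$. For the $k$th step and $w=z$, it gives $\varphi(u^k)\le\varphi(z)+\Delta_k$. By weak lower semicontinuity, $y$ minimizes $\varphi$ as well. For the step $(y,\eta,v)$ and $w=y$, it now gives $\ell(y)\le\varphi(y)-\varphi(v)\le0$.

In case (c), Lemma \ref{key}(b) and \eqref{window} yield
\[
\liminf_n\ip{\zeta^{k_n+j}}{z-v}\ge\ell(y),\qquad\forall j\ge0.
\]
For $w\in E$, inequality \eqref{vi} gives $\ip{\nu^k}{z-w}\ge-\ip{\nu^k}{x^{k+1}-z}$, and the right side tends to zero. Since $\{\nu^k\}$ is bounded, (c) implies $\liminf_k\ip{\nu^k}{z-v}\ge0$. Now $\zeta^k+\nu^k=\nabla f(x^k)-\nabla f(x^{k+1})$. Summing over $N$ consecutive indices, we get
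\[
N\ell(y)\le\liminf_n\ip{\nabla f(x^{k_n})-\nabla f(x^{k_n+N})}{z-v}\le2M\|z-v\|.
\]
As $N$ is arbitrary, $\ell(y)\le0$.

In case (d) we follow \cite[Proposition 4.1]{BK}. Choose $v$ as in the definition of $D_f$-nonexpansivity. By Lemma \ref{suff}(a), $|f(u^k)-f(x^k)|\le M\|u^k-x^k\|\to0$. Therefore
\[
0\ge D_f(u^{k_n},v)-D_f(x^{k_n},y)\to D_f(y,v).
\]
So $v=y$ and $0\in Ay$. This proves Claim 2, and with it (i).

\smallskip
The remaining argument is standard. If $S$ is a singleton, (ii) follows from (i). Otherwise, let $y,y'$ be weak accumulation points. Both are solutions, so $\{D_f(y,x^k)\}$ and $\{D_f(y',x^k)\}$ converge. Hence $\{\ip{\nabla f(x^k)}{y-y'}\}$ converges. Weak continuity of $\nabla f$ gives $\ip{\nabla f(y)-\nabla f(y')}{y-y'}=0$, so $y=y'$. Statement (iii) follows from (ii) and Lemma \ref{suff}(b).
\end{proof}

\subsection{Consequences of Theorem \ref{main}}

Proposition \ref{exist} and Lemma \ref{suff}(c) give the following.

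\begin{corollary}
Consider the problems with $S\ne\varnothing$ in which $A$ is $D_f$-coercive on $Q$ with some defect $\kappa<1$.

\textup{(a)} On every separable reflexive space there is a regular Legendre function for which conclusion \textup{(i)} holds for all these problems.

\textup{(b)} If $f$ is regular and $\nabla f$ is sequentially weakly continuous, then \eqref{alg} converges weakly to a solution for all these problems.
\end{corollary}

Part (b) also reaches beyond superreflexive spaces. Let $X$ be the $\ell^2$-sum of the spaces $(\R^n,\|\cdot\|_n)$, $n\ge2$, and let $f=\frac12\|\cdot\|^2$. This space contains almost isometric copies of $(\R^n,\|\cdot\|_\infty)$ for large $n$, so it is not superreflexive. The gradient acts block by block and is therefore sequentially weakly continuous.

For the proximal point method, one half of weak consistency is enough.

\begin{corollary}\label{ppa}
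Let $f$ be regular, and suppose that at least one of $f$ and $f^*$ is uniformly G\^ateaux differentiable on bounded sets. If $B$ is maximal monotone and has a zero, then every sequence $x^{k+1}=B_fx^k$ is bounded and its weak accumulation points are zeros of $B$.
\end{corollary}

\begin{proof}
This is \eqref{alg} with $A=A_B$ and $C=C_k=X$. By Lemma \ref{smul}, $f$ has \PP{} or \PS. In the first case, Theorem \ref{main}(c) applies. In the second, Claim 1 gives $\Delta_k\to0$ and $\zeta^k\wto0$. Since $u^k=x^{k+1}$, a weak accumulation point $y$ of $\{x^k\}$ is one of $\{u^k\}$. Lemma \ref{key}(b),(c) then gives $A_By=0$.
\end{proof}

\section{Necessity of Weak Consistency}

We now show in what sense the condition on $f$ is optimal, and what can happen without it.

\subsection{A characterization}

Statement (b) below is Proposition \ref{opial}. Statement (c) allows the projection in \eqref{alg} to be replaced by any move which increases the distance from a solution by at most a summable amount. Theorem \ref{main}(i) says that a point which is not a zero has a weak neighborhood containing only finitely many iterates. Statement (d) asks for a bound on their number.

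\begin{theorem}\label{char}
Let $f$ be regular, and let $A$ range over the operators $X\to X^*$ which are $D_f$-coercive on $X$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Both $f$ and $f^*$ are uniformly G\^ateaux differentiable on bounded sets.
\item[(b)] If $Az=0$, $x_n\wto y$ and $D_f(z,x_n)-D_f(z,A^fx_n)\to0$, then $Ay=0$.
\item[(c)] If $Az=0$ and $D_f(z,x^{k+1})\le D_f(z,A^fx^k)+\e_k$ with summable $\e_k\ge0$, then all weak accumulation points of $\{x^k\}$ are zeros of $A$.
\item[(d)] For all $y,z\in X$, $\eta\in X^*\setminus\{0\}$ and $R>0$, there are a weak neighborhood $V$ of $y$ and a number $N$ with the following property. For all data $A,C,\{C_k\}$ with $Ay=\eta$ and $z\in S$, every sequence \eqref{alg} with $D_f(z,x^0)\le R$ has $x^k\in V$ for at most $N$ indices $k$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{smul}, (a) is weak consistency. So (a) implies (b), by Proposition \ref{opial}. In the situation of (c), the nonnegative decrements $D_f(z,x^k)-D_f(z,A^fx^k)$ are summable, so (b) implies (c). Conversely, a sequence as in (b) has a subsequence along which $D_f(z,x_n)$ and $D_f(z,A^fx_n)$ approach a common limit summably fast. So (c) implies (b).

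\smallskip
\emph{Claim 1: \textup{(a)} implies \textup{(d)}.}

Let $v=\nabla f^*(\nabla f(y)-\eta)$ and define $\ell$ by \eqref{ell} with $\kappa=0$. Put $t=\ell(y)/3>0$ and $V=\{\ell>2t\}$. Let $\delta\in[0,+\infty]$ be the infimum of $D_f(u,x)$ over all $x,u$ in the bounded set $\{D_f(z,\cdot)\le R\}$ such that
\begin{equation}\label{mod}
\ip{\eta}{x-u}+\ip{\nabla f(x)-\nabla f(u)}{z-v}\ge t.
\end{equation}
Weak consistency gives $\delta>0$. If $x^k\in V$, then Lemma \ref{key}(b) gives
\[
2t<\ell(x^k)\le\Delta_k+\ip{\eta}{x^k-u^k}+\ip{\zeta^k}{z-v}.
\]
So either $\Delta_k\ge t$, or $(x^k,u^k)$ satisfies \eqref{mod} and $\Delta_k\ge D_f(u^k,x^k)\ge\delta$. Since $\sum_k\Delta_k\le R$ by \eqref{fejer}, we can take $N=R/\min\{t,\delta\}$.

\smallskip
It remains to show that (b) and (d) both fail when (a) fails. In that case $X$ has infinite dimension, by Lemma \ref{suff}(b).

\smallskip
\emph{Claim 2: If \PP{} fails, then \textup{(b)} and \textup{(d)} fail.}

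There is a null pair with $x_n\wto x$ and $u_n\wto u\ne x$. Choose $h\in X^*$ and $a\in\R$ with $\ip hu<a$ and $\ip hx>a+2$. Let $H=\{w:\ip hw\le a\}$ and $A=A_{N_H}$. The zeros of $A$ are the points of $H$. If $\ip hz=a$, then $\ip{Ax_n}{A^fx_n-z}=0$, because $Ax_n\in N_H(A^fx_n)$. For large $n$ we have $u_n\in H$, and so
\[
D_f(z,x_n)-D_f(z,A^fx_n)=D_f(A^fx_n,x_n)\le D_f(u_n,x_n)\to0.
\]
As $x\notin H$, statement (b) fails.

Put $\xi_n=\nabla f(x_n)$, and let $\rho$ bound $\|\nabla f^*\|$ on the balls of radius one about the $\xi_n$. Choose $h'$ linearly independent of $h$ with $\rho\|h'-h\|_*<1$, and let
\[
C=C_k=\{w:\ip{h'}{w}\ge a+1\}.
\]
Then $S=C\cap H\ne\varnothing$, while the weakly compact set $K=\{w\in C:\|w\|\le\rho\}$ misses $H$. Since $\ip hu<a$ and $\ip{h'}x>a+1$, there is $r>0$ with $B(u_n,r)\subseteq H$ and $B(x_n,r)\subseteq C$ for large $n$.

If a closed convex set contains $B(w,r)$ and $p$ is the relative projection of $\xi$ onto it, then \eqref{vi} and \eqref{three} give
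\begin{equation}\label{ball}
r\|\xi-\nabla f(p)\|_*\le\ip{\xi-\nabla f(p)}{p-w}\le W_f(\xi,w).
\end{equation}
Whenever $\|\xi_n'-\xi_n\|_*\to0$, both $W_f(\xi_n',u_n)$ and $W_f(\xi_n',x_n)$ tend to zero. By \eqref{ball}, the gradients of $f$ at $\Proj_H^f\xi_n'$ and at $\Proj_C^f\xi_n'$ are again within $o(1)$ of $\xi_n$.

Let $\{x_n^k\}_k$ be the sequence \eqref{alg} starting at $x_n$. By induction on $k$, we get $\|\nabla f(x_n^k)-\xi_n\|_*\to0$ for each fixed $k$. Hence $x_n^k\in K$ for large $n$. Thus sequences with bounded starting points have arbitrarily many terms in $K$. If (d) held, we could cover $K$ by finitely many of the neighborhoods $V$ and bound the number of these terms. So (d) fails.

\smallskip
\emph{Claim 3: If \PP{} holds and \PS{} fails, then \textup{(d)} fails.}

Take a null pair violating \PS. Write the segment joining $\nabla f(u_n)$ and $\nabla f(x_n)$ as $\{\mu_n+s\theta_n:|s|\le2\}$. After passing to a subsequence and, if necessary, changing the sign of $\theta_n$, we have
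\[
u_n\wto y,\qquad\theta_n\wto\theta\ne0,\qquad\ip{\theta_n}{u_n-y}\to\beta\ge0.
\]
For $\eta\in X^*$ put $v=\nabla f^*(\nabla f(y)-\eta)$. By \eqref{two}, the inequality
\begin{equation}\label{eta}
\ip{\theta-\eta}{y-v}>0
\end{equation}
holds for $\eta=\theta/2$. By continuity, it holds for some $\eta$ linearly independent of $\theta$. Fix this $\eta$, and choose $z$ with
\[
\ip{\theta}{z-y}=\beta,\qquad\ip{\eta}{z-v}=0.
\]
Then $\ip{\theta_n}{u_n-z}\to0$ and $\gamma:=\ip{\eta}{y-z}=\ip\eta{y-v}>0$. Choose positive numbers $\e_n\to0$ with $D_f(u_n,x_n)+|\ip{\theta_n}{u_n-z}|=o(\e_n)$.

Fix a positive integer $N$. For $|s|\le2$ and $0\le t\le2N\e_n$, put
\[
p_n(s,t)=\nabla f^*(\mu_n+s\theta_n-t\eta),\qquad G_n(s,t)=W_f(\mu_n+s\theta_n-t\eta,u_n).
\]
The function $G_n=D_f(u_n,p_n)$ is convex and nonnegative, and
\[
G_n(s,0)\le D_f(u_n,x_n),\quad\partial_sG_n=\ip{\theta_n}{p_n-u_n},\quad\partial_tG_n=-\ip{\eta}{p_n-u_n}.
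\]
As $\partial_tG_n$ is bounded, $G_n\to0$ uniformly. Applying \PP{} along arbitrary choices of $(s_n,t_n)$, we see that $p_n(s,t)\wto y$ uniformly in $(s,t)$. So $\partial_tG_n\to0$ uniformly, which improves the estimate to $G_n=o(\e_n)$. Convexity in $s$ then gives $\partial_sG_n=o(\e_n)$ for $|s|\le1$. Consequently, uniformly for $p=p_n(s,t)$ with $|s|\le1$,
\begin{gather}
\ip{\pm\theta_n+\e_n\eta}{p-z}=\e_n(\gamma+o(1)),\label{m1}\\
\ip{\theta_n+\e_n\eta-\eta}{p-v}\to\beta+\ip{\theta-\eta}{y-v}>0.\label{m2}
\end{gather}

Take $n$ so large that the left sides are positive, and define
\[
x^k=p_n(1,2k\e_n)\quad(0\le k\le N),\qquad w^k=p_n(0,(2k+1)\e_n)\quad(0\le k<N).
\]
Then
\[
\nabla f(x^k)-\nabla f(w^k)=\theta_n+\e_n\eta,\qquad\nabla f(w^k)-\nabla f(x^{k+1})=-\theta_n+\e_n\eta.
\]
By \eqref{m1}, \eqref{m2} and the choice of $z$, the pairs $(z,0)$, $(v,\eta)$ and $(w^k,\theta_n+\e_n\eta)$ form a monotone set. Extend it to a maximal monotone operator $B$ and let $A=A_B$. By \eqref{AB}, $Az=0$, $Ay=\eta$ and $A^fx^k=w^k$.

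Let $C_k$ be the segment $[z,x^k]$ for $k\le N$, and let $C_k=C=\{z\}$ for $k>N$. By \eqref{m1} and \eqref{vi}, the points $x^0,\dots,x^N$ begin a sequence \eqref{alg}. The numbers $D_f(z,x^0)$ have a bound independent of $n$ and $N$. For large $n$, all these points lie in any prescribed weak neighborhood of $y$. As $N$ is arbitrary, (d) fails.

\smallskip
\emph{Claim 4: If \PP{} holds and \PS{} fails, then \textup{(b)} fails.}

Keep the notation of Claim 3 and put $w_n=p_n(0,0)$. Then $w_n\wto y$, $\ip{\theta_n}{w_n-y}\to\beta$, $\ip{\theta_n}{w_n-z}\to0$, and
\begin{equation}\label{flat}
W_f(\mu_n+\theta_n,w_n)=G_n(1,0)-G_n(0,0)-\partial_sG_n(0,0)\to0.
\end{equation}
If $w_n\to y$ in norm, then $\mu_n\wto\nabla f(y)$, and \eqref{flat} with lower semicontinuity gives $W_f(\nabla f(y)+\theta,y)=0$. This contradicts $\theta\ne0$. So, along a subsequence, $\|w_n-y\|$ has a positive limit. Take unit functionals norming $w_n-y$, pass to a weakly convergent subsequence, subtract its limit and rescale. This produces $\omega_n\wto0$ with $\ip{\omega_n}{w_n}\to1$.

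Put $\zeta_n=\theta_n+\sigma_n\omega_n$, where $\sigma_n\downarrow0$ so slowly that, for large $n$,
\[
\ip{\zeta_n}{w_n-z}>0\qquad\text{and}\qquad\ip{\zeta_n-\theta}{w_n-y}>0.
\]
By \eqref{eta}, also $\ip{\zeta_n-\eta}{w_n-v}>0$ for large $n$. For each such $n$,
\[
\lim_{m\to\infty}\ip{\zeta_n-\zeta_m}{w_n-w_m}=\ip{\zeta_n-\theta}{w_n-y}+\beta>0.
\]
We can therefore select inductively a subsequence for which the pairs $(w_n,\zeta_n)$, $(z,0)$ and $(v,\eta)$ form a monotone set. Extend it to a maximal monotone $B$, and let $A=A_B$ and $x_n'=\nabla f^*(\mu_n+\zeta_n)$. Then $Az=0$ and $A^fx_n'=w_n$. By \eqref{flat}, $D_f(w_n,x_n')\to0$, so $x_n'\wto y$ by \PP. Finally,
\[
D_f(z,x_n')-D_f(z,w_n)=D_f(w_n,x_n')+\ip{\zeta_n}{w_n-z}\to0,
\]
although $Ay=\eta\ne0$. So (b) fails.
\end{proof}

\begin{remark}
The operator in Claim 2 has a potential, namely the indicator function of $H$. Together with the argument for case (b) of Theorem \ref{main}, this shows that statements (b) and (c) above, restricted to operators with a potential, are equivalent to \PP{} alone.
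\end{remark}

\subsection{Exact sequences which miss the solutions}

In finite dimension the method can stall or cycle if $f$ is replaced by a convex function which is not Legendre. The next lemma reproduces such behavior with a Legendre function on the Hilbert space $\R^d\times\ell^2$.

\begin{lemma}\label{lift}
Let $\{p_j\}_{j\ge0}$ be a weakly null sequence of distinct points of $\ell^2$ with $r=\inf_j\|p_j\|>0$. Let $g:\R^d\to\R$ be convex, and let $\{(a_j,\alpha_j)\}$ be a bounded sequence with $\alpha_j\in\partial g(a_j)$. Then there is a regular Legendre function $f$ on $\R^d\times\ell^2$ such that
\[
\nabla f(a_j,p_j)=(\alpha_j,p_j),\qquad\forall j\ge0.
\]
If $g$ is strongly convex, then $f$ can be chosen strongly convex.
\end{lemma}

\begin{proof}
We take a smoothed maximum of a locally finite family. Write $x=(a,w)$, $x_j=(a_j,p_j)$ and $F(x)=g(a)+\frac12\|w\|^2$. Since $p_j\wto0$,
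\begin{equation}\label{far}
\liminf_j\|w-p_j\|\ge r,\qquad\forall w\in\ell^2.
\end{equation}
Hence $m_j=\inf_{i\ne j}\|p_i-p_j\|^2>0$. Choose positive null sequences $\{\e_j\}$ and $\{c_j\}$ with $\e_j\le m_j/8$ and $c_j\sup_i|a_i-a_j|^2\le m_j/8$. For $j\ge0$ put
\[
q_j(x)=F(x_j)+\ip{(\alpha_j,p_j)}{x-x_j}+c_j|a-a_j|^2+\tfrac14\|w-p_j\|^2.
\]
Then
\begin{equation}\label{below}
q_j(x)\le F(x)-\tfrac14\|w-p_j\|^2+c_j|a-a_j|^2.
\end{equation}
If $g$ is strongly convex, take instead all $c_j$ equal to a constant $c>0$ so small that \eqref{below} holds without its last term.

Let $\sigma=r^2/64$. Convolving $g$ with an even mollifier and adding a small multiple of $|a|^2$, we obtain a smooth, strongly convex $\tilde g\ge g$ with $\tilde g(a_j)\le g(a_j)+\sigma$ for all $j$. Put $q_{-1}(x)=\tilde g(a)+\frac12\|w\|^2-2\sigma$ and $\e_{-1}=\sigma$. These choices give
\begin{equation}\label{sep}
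q_j(x_i)+\e_j\le F(x_i)=q_i(x_i)\qquad(i\ge0,\ j\ge-1,\ j\ne i).
\end{equation}
On any ball of radius $r/4$, \eqref{far} and \eqref{below} give $q_j\le F-4\sigma+o(1)$ uniformly as $j\to\infty$. So $q_j+\e_j\le q_{-1}-\sigma$ on that ball for large $j$.

Define
\[
\Phi(x,t)=t+\sum_{j\ge-1}\frac{(q_j(x)+\e_j-t)_+^2}{2\e_j},\qquad f(x)=\inf_{t\in\R}\Phi(x,t).
\]
On the open set $\{t>q_{-1}(x)-\sigma\}$ the sum is locally finite, so $\Phi$ is continuously differentiable there. Fix $x$ and put $\lambda_j=(q_j(x)+\e_j-t)_+/\e_j$. The sum of the $\lambda_j$ is at least one for $t=q_{-1}(x)$ and vanishes for large $t$. Fix any $t\ge q_{-1}(x)$ for which it equals one. Convexity of $s\mapsto s_+^2$ gives, for all $(x',t')$,
\[
\Phi(x',t')\ge\Phi(x,t)+\sum_j\lambda_j\,[q_j(x')-q_j(x)].
\]
Thus $f(x)=\Phi(x,t)$ and
\[
f(x)+\sum_j\lambda_j\,[q_j(x')-q_j(x)]\le f(x')\le\Phi(x',t).
\]
At $x'=x$ the two outer functions have the same value and the same gradient. So $f$ is differentiable, with $\nabla f(x)=\sum_j\lambda_j\nabla q_j(x)$. The left inequality shows that $f$ is strictly convex, and strongly convex when $c_j\equiv c$. Also $q_{-1}\le f\le\sup_j(q_j+\e_j)$, so $f$ is a regular Legendre function.

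At $x=x_i$, by \eqref{sep}, the choice $t=F(x_i)$ gives $\lambda_i=1$ and $\lambda_j=0$ for $j\ne i$. Hence $\nabla f(x_i)=\nabla q_i(x_i)=(\alpha_i,p_i)$.
\end{proof}

We combine this lemma with Hundal's example \cite{Hun}, in the form used in \cite{BMR}. It provides a closed linear hyperplane $L$ and a closed convex cone $K$ in $\ell^2$ with $L\cap K=\{0\}$, and a point $p_0\in L$, such that the alternating metric projections
\[
p_{2k+1}=P_Kp_{2k},\qquad p_{2k+2}=P_Lp_{2k+1}
\]
converge to zero weakly but not in norm. We have $\|p_{j+1}\|^2+\|p_j-p_{j+1}\|^2=\|p_j\|^2$, and $p_j\ne p_{j+1}$ because $L\cap K=\{0\}$. So the norms decrease strictly to a positive limit, and Lemma \ref{lift} applies.

In each example below the problem has the unique solution $0$, the function $f$ is regular, and $C_k=C$. We write $J(s,t)=(-t,s)$ on $\R^2$.

\begin{example}\label{ex1}
\emph{Strong convexity of $f$ is not sufficient.} Apply Lemma \ref{lift} with
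\[
g(s,t)=\tfrac12(s^2+t^2)+|t|,\quad a_j=(1,0),\quad\alpha_{2k}=(1,1),\quad\alpha_{2k+1}=(1,0),
\]
to get a strongly convex $f$. Let $B=J\times N_K$, $A=A_B$ and $C=(\R\times\{0\})\times L$. With $x_j=(a_j,p_j)$, we have
\[
\nabla f(x_{2k})-\nabla f(x_{2k+1})=((0,1),p_{2k}-p_{2k+1})\in Bx_{2k+1},
\]
and $\nabla f(x_{2k+1})-\nabla f(x_{2k+2})$ is orthogonal to $C$. So $\{x_{2k}\}$ is generated by \eqref{alg}. Its weak limit $((1,0),0)$ is not a solution. Thus \PP{} alone does not suffice, and the alternative (H1) or (H2) cannot simply be deleted from \cite[Theorem 4.1]{BK}.
\end{example}

\begin{example}\label{ex2}
\emph{Lipschitz continuity of $\nabla f$ is not sufficient, even if $A$ has a potential.} Apply Lemma \ref{lift} with $g(t)=\frac12t^2+|t|$ on $\R$, $a_j=0$, $\alpha_{2k}=1$ and $\alpha_{2k+1}=0$. Let $f$ be the conjugate of the resulting strongly convex function. Then $\nabla f$ is Lipschitz, so \PS{} holds, and $\nabla f(\alpha_j,p_j)=(0,p_j)$. Take $B=N_{\{0\}\times K}$, $A=A_B$ and $C=\R\times L$. By \eqref{vi}, $A^f(1,p_{2k})=(0,p_{2k+1})$, and $x^k=(1,p_{2k})$ is generated by \eqref{alg}. Its weak limit $(1,0)$ is not a solution.
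\end{example}

\begin{example}\label{ex3}
\emph{A proximal point sequence none of whose weak accumulation points is a zero.} The map $P_LP_KP_L$ is firmly nonexpansive (compare \cite{BMR}), and $0$ is its only fixed point. It is therefore the classical resolvent of a maximal monotone operator $M$ whose only zero is $0$, and $p_{2j}-p_{2j+2}\in Mp_{2j+2}$. Apply Lemma \ref{lift} to the sequence $\{p_{2j}\}$ with
\[
g(s,t)=|s|+|t|,\qquad a_j=J^j(1,0),\qquad\alpha_j=a_j+a_{j+1}.
\]
Since $\alpha_j-\alpha_{j+1}=-2Ja_{j+1}$, the points $x^j=(a_j,p_{2j})$ satisfy $x^{j+1}=B_fx^j$ for the maximal monotone operator $B=(-2J)\times M$. Their weak accumulation points are the four points $(a_j,0)$, whereas the only zero of $B$ is $0$. So the uniform differentiability hypothesis cannot be removed from Corollary \ref{ppa}.
\end{example}

\end{document}
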